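# Limits to power enhancement via variance estimation: Bounds for plug-in and cross-fit quadratic-form tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fit variance estimators stay consistent under alternatives that inflate the plug-in estimator, and they have been proposed as a way to raise the power of quadratic-form tests. We ask how much power a change of variance estimator can buy. We study one-sided tests with projection weights of growing rank and leverage bounded away from one. The drift lies in the range of the projection, the errors are independent and non-degenerate with $p>2$ bounded moments, and no nuisance parameter is estimated. For every estimator that is consistent under local alternatives, we compute the largest limiting gain over the plug-in test, apart from one boundary case. The gain vanishes if and only if the largest off-diagonal weight does. Against alternatives that have polynomially growing noncentrality and do not saturate the plug-in statistic, no variance estimator lowers the worst-case type II error of the plug-in test by more than a constant factor. Cross-fitting can raise that error by a polynomial factor, even when the cross-fit estimator is consistent. Finally, the six moments used in earlier consistency proofs for cross-fitting can be replaced by any $p>3$, but not by any $p<3$.

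## 1. Introduction

Many econometric tests divide an off-diagonal quadratic form in residuals by an estimate of its standard deviation. Under an alternative the residuals contain a drift, which inflates the usual plug-in estimate. Mikusheva and Sun (2022) addressed this problem for the jackknife Anderson–Rubin statistic by cross-fitting. Sunada, Matsushita and Otsu (2026), hereafter SMO, extend the construction to specification, overidentification and many-restriction tests. Under primitive conditions that include six moments and a bounded, non-degenerate drift, they show that the cross-fit estimator is consistent and the plug-in estimator is not. The cross-fit statistic is then the larger of the two with probability approaching one. They also show that the plug-in statistic saturates against distant alternatives, so that its power can tend to zero.

These results leave open how large the difference in rejection probabilities can be in a given design, and whether a better variance estimator would enlarge it. We study both questions in the model $y=\Delta+e$. The weights are the off-diagonal entries of a projection $P$ of rank $K\to\infty$ with leverage bounded away from one, and $P\Delta=\Delta$. The errors are independent, with variances bounded away from zero and $p>2$ bounded moments. The test is one-sided, and there is no estimated nuisance parameter.

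We first compute the largest limiting gain over all drifts. It is the same for every estimator that is consistent under local alternatives. Apart from one boundary case, it is an explicit function of the smallest saturation level that the design allows. It is zero if and only if $\max_{i\ne j}|P_{ij}|\to0$. An extremal inequality bounds it in terms of leverage, with equality in balanced one-way layouts. At the 5% level the bound is about 3.2 percentage points when no leverage exceeds $0.1$, and saturation can drive the power of the plug-in test to zero only if some leverage exceeds $0.347$.

Against the bounded, non-degenerate drifts of SMO both tests have power tending to one, so we next compare type II errors. We prove a lower bound for every variance estimator, feasible or not. The plug-in test attains it up to a constant, provided that the noncentrality grows polynomially and the saturation level stays above the critical value. The cross-fit test can fall far short of it. Suppose that the errors are Student with more than three degrees of freedom, that $\max_{i\ne j}|P_{ij}|\ge K^{-1/6}$, and that a negative variance estimate counts as a non-rejection. Against these drifts, when the two tests disagree, it is then almost always the cross-fit test that fails to reject. The condition on $P$ holds in every design in which a first-order gain is possible.

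The cause is that the cross-fit estimator is cubic in each error, whereas the plug-in estimator is quadratic. This also determines how many moments cross-fitting needs. Under the design conditions of SMO any $p>3$ suffices, and for $p<3$ no admissible choice of auxiliary vectors does. A winsorized plug-in estimator attains both of our power bounds for every $p>2$.

Our work is related to the literature on variance estimation for quadratic forms, including Kline, Saggio and Sølvsten (2020), Anatolyev and Sølvsten (2023), and Kolesár, Min, Wang and Zhang (2026). Those papers construct unbiased or consistent estimators, whereas we bound what the choice of estimator can do for power. Fan, Liao and Yao (2015) enhance power by changing the statistic itself, which our bounds do not cover. Comparing type II errors at a fixed level goes back to Hodges and Lehmann (1956). Our lower bounds use the classical principle that heavy-tailed deviations come from one large observation (Nagaev, 1979). Our upper bound uses an inequality of Fuk–Nagaev type (Fuk and Nagaev, 1971), obtained by the decoupling and iteration used by Giné, Latała and Zinn (2000). Buterus and Sambale (2023) give related inequalities.

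The closest papers are Mikusheva and Sun (2022) and SMO. The former prove that the cross-fit estimator is consistent under local alternatives with six moments. From the latter we take the framework, the exact bias formula, and the saturation level together with its role against distant alternatives. Neither paper computes the largest attainable gain, obtains rates for the type II error, or shows that a moment condition is necessary.

Section 2 states the general results and Section 3 applies them to grouped designs. All proofs are in the Appendix.

## 2. General results

Let $P$ be a nonrandom $n\times n$ orthogonal projection of rank $K$. Write $M=I-P$, $h_i=P_{ii}$ and $\rho_n=\max_{i\ne j}|P_{ij}|$. We observe
$$y=\Delta+e,\qquad P\Delta=\Delta,$$
and test $H_0:\Delta=0$. This is the many-restrictions problem of SMO without controls. With $\sigma_i^2=\mathbb E[e_i^2]$, the quadratic form, its null variance and the plug-in estimator are
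$$Q_n=\sum_{i\ne j}P_{ij}y_iy_j,\qquad V=2\sum_{i\ne j}P_{ij}^2\sigma_i^2\sigma_j^2,\qquad \hat V=2\sum_{i\ne j}P_{ij}^2y_i^2y_j^2,$$
where the sums run over ordered pairs. For a matrix $L$ with rows $\ell_i'$, the cross-fit estimator is
$$\hat V_{\rm cf}=\sum_{i\ne j}c_{ij}\,y_i(\ell_i'y)\,y_j(\ell_j'y),\qquad c_{ij}=\frac{2P_{ij}^2}{L_{ii}L_{jj}+L_{ij}L_{ji}}.$$
We call $L$ *admissible* if $LP=0$, $\|L\|\le1$, and every denominator above is at least a constant $c_L>0$. Unless stated otherwise $L=M$, as in all the applications of SMO. We also use the winsorized estimator
$$\hat V_{\rm w}=2\sum_{i\ne j}P_{ij}^2\,w(y_i)^2w(y_j)^2,\qquad w(x)=\min\{|x|,K^{1/8}\}.$$

Fix a critical value $z>0$. A variance estimator is any random variable $\tilde V$. The associated test rejects when $\tilde V>0$ and $Q_n>z\tilde V^{1/2}$, and $\Pi(\tilde V)$ denotes its rejection probability. A negative estimate thus counts as a non-rejection, as in Table 2 of SMO.

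**Assumption 1.** *There are constants $h<1$, $p>2$ and $C_0\ge2$ such that $K\to\infty$, $\max_ih_i\le h$, and the $e_i$ are independent with mean zero, $\sigma_i^2\ge1/C_0$ and $\mathbb E|e_i|^p\le C_0$.*

**Notation.** Assumption 1 is maintained throughout. The positive constants $c$ and $C$ depend only on $z$ and on the constants in the hypotheses, and inequalities involving them hold for all large $n$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. By *$t_\nu$ errors* we mean i.i.d. Student errors with $\nu$ degrees of freedom. They satisfy Assumption 1, for a suitable $C_0$, whenever $2<p<\nu$. The *one-way layout* has $K$ groups of size $m\ge2$, with $P_{ij}=1/m$ within groups and $P_{ij}=0$ otherwise.

Following SMO, define
$$N_n=\mathbb E[Q_n]=\sum_iM_{ii}\Delta_i^2,\qquad S_n=2\sum_{i\ne j}P_{ij}^2\Delta_i^2\Delta_j^2,\qquad \tau_n=\frac{N_n}{S_n^{1/2}},$$
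with $\tau_n=\infty$ at $\Delta=0$. The saturation level $\tau_n$ does not depend on the scale of $\Delta$. Let $\tau_n^*$ be its minimum over the range of $P$. SMO bound $\tau_n$ from above by the number of observations that carry the drift. The first lemma bounds it from below.

**Lemma 1.** *Let $\tau(h)=\{(1-h)/(2h^2)\}^{1/2}$. Then*
$$\max\Big\{\tau(h),\ \frac{1-h}{\sqrt2\,\rho_n}\Big\}\le\tau_n^*\le\frac1{2\rho_n^2}.$$
*In the one-way layout, $\tau_n^*=\tau(1/m)$.*

Call $\tilde V$ *locally consistent* if $\tilde V/V\overset p\to1$ along every sequence of drifts with $N_n=O(K^{1/2})$. The infeasible choice $\tilde V=V$ is an example. Let $\Phi$ be the standard normal distribution function, and put
$$\Gamma_n(\tilde V)=\sup_{\Delta}\{\Pi(\tilde V)-\Pi(\hat V)\},\qquad G(\tau)=\sup_{\delta\ge0}\Big\{\Phi(\delta-z)-\Phi\big(\delta-z\sqrt{1+\delta^2/\tau^2}\big)\Big\}.$$
The function $G$ is nonincreasing. It equals one for $\tau<z$, is positive for finite $\tau$, and vanishes at $\tau=\infty$.

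**Theorem 1.**

*(i) If $\tilde V$ is locally consistent and $\tau_n^*\to\tau^*\in(0,\infty]$ with $\tau^*\ne z$, then $\Gamma_n(\tilde V)\to G(\tau^*)$.*

*(ii) The estimator $\hat V_{\rm cf}$ is locally consistent if $p>3$. The estimator $\hat V_{\rm w}$ is locally consistent for every $p>2$, and*
$$\sup_\Delta\big|\Pi(\hat V_{\rm w})-\Phi(N_n/V^{1/2}-z)\big|\to0.$$

**Corollary 1.** *Let $\tilde V$ be locally consistent.*

*(i) $\Gamma_n(\tilde V)\to0$ if and only if $\rho_n\to0$.*

*(ii) If $\tau(h)>z$, then $\limsup_n\Gamma_n(\tilde V)\le G(\tau(h))$, with equality in the one-way layout when $h=1/m$. Moreover, $\Pi(\hat V)\to1$ whenever $N_n/K^{1/2}\to\infty$.*

*(iii) If the supremum in $\Gamma_n(\tilde V)$ is restricted to $\max_i|\Delta_i|\le C_0$, it tends to zero in every design.*

SMO offer $\rho_n\to0$ as a sufficient condition for their requirement that the weights not be concentrated, $\sum_{i\ne j}P_{ij}^4=o(K)$. By part (i), it is also the exact condition under which no locally consistent estimator gains at first order. Table 1 evaluates the bound in part (ii).

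**Table 1.** Largest limiting gain at the 5% level, in percentage points (rounded)

| Maximal leverage $h$ | 1/2 | 1/3 | 1/4 | 1/5 | 1/10 | 1/15 | 1/20 |
|---|---|---|---|---|---|---|---|
| $100\,G(\tau(h))$ | 100 | 55 | 26 | 15 | 3.2 | 1.4 | 0.75 |

**Remark 1.** At the 5% level, $\tau(h)>z$ for all $h\le0.347$. The bound is exact at $h=1/m$, and we do not determine the exact constant between these values. For comparison, SMO (Table 4) report size-corrected gains of 1.6 and 1.1 points when the departure falls on about 15 observations. Their design differs from ours, but the value for groups of 15 is 1.4. ■

**Remark 2.** Local consistency excludes estimators that collapse toward zero when some other test rejects, which amounts to changing the statistic. The next theorem needs no such restriction. ■

When both powers tend to one, their difference is uninformative, and the natural comparison is between type II errors. Define
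$$\beta_n(p)=N_n^{-p}\sum_{i=1}^n(\Delta_i^2+h_i)^{p/2}.$$

**Theorem 2.** *Suppose $N_n\ge n^\eta K^{1/2}$ for a constant $\eta>0$.*

*(i) There is an error distribution satisfying Assumption 1 under which every variance estimator $\tilde V$ has*
$$1-\Pi(\tilde V)\ge c\,\beta_n(p).$$
*The same bound, with $\nu$ in place of $p$, holds under $t_\nu$ errors with $\nu>3$.*

*(ii) Under every error distribution satisfying Assumption 1, $1-\Pi(\hat V_{\rm w})\le C\beta_n(p)$. If $\tau_n\ge(1+\eta)z$, then also*
$$1-\Pi(\hat V)\le C\beta_n(p).$$

The primitive conditions of SMO require a bounded drift with $\sum_{i\ne j}P_{ij}^2\Delta_i^2\ge cK$. Such a drift has $N_n\ge cK$ and $S_n\le CN_n$, so $\tau_n\to\infty$. Theorem 2 therefore covers all of these alternatives whenever $K$ grows at least as fast as a power of $n$. Against them the plug-in estimator is inconsistent, yet no estimator improves the order of its worst-case type II error.

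**Remark 3.** Since $\hat V_{\rm w}\le\hat V$, the winsorized test rejects in every sample in which the plug-in test does. It attains the limits in Theorems 1 and 2 simultaneously, with no auxiliary vectors. The cutoff $K^{1/8}$ is chosen to prove attainability and is not a finite-sample recommendation. ■

We now turn to the cross-fit estimator. It is a cubic polynomial in $e_i$, with leading coefficient $2L_{ii}\sum_{j\ne i}c_{ij}L_{ji}y_j$. Let
$$b_i^2=L_{ii}^2\Big\{\Big(\sum_{j\ne i}c_{ij}L_{ji}\Delta_j\Big)^2+\sum_{j\ne i}c_{ij}^2L_{ji}^2\Big\},\qquad \lambda_i=h_i+\sum_jh_jL_{ji}^2.$$
Here $b_i$ measures the leading coefficient and $\lambda_i$ bounds the order of the quadratic one. Put
$$s_i=\max\{(K/b_i)^{1/3},\ \lambda_i/b_i\},\qquad \bar s_i=\max\{(N_n^2/b_i)^{1/3},\ 1/b_i\},$$
both infinite if $b_i=0$.

**Theorem 3.** *Suppose $\max_i|\Delta_i|\le C_0$.*

*(i) For every admissible $L$, there is an error distribution satisfying Assumption 1 under which*
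$$\Pr(\hat V_{\rm cf}<0)\ge c\min\Big\{1,\sum_is_i^{-p}\Big\}.\tag{1}$$
*If $N_n\ge K^{1/2}$, there is also one under which*
$$\Pr\big(\hat V_{\rm cf}>0,\ Q_n\le z\hat V_{\rm cf}^{1/2}\big)\ge c\min\Big\{1,\sum_i\bar s_i^{-p}\Big\}.\tag{2}$$
*Both bounds, with $\nu$ in place of $p$, hold under $t_\nu$ errors with $\nu>3$.*

*(ii) Let $L=M$ and $3<p\le6$, and suppose that $\Delta=0$ or $\sum_{i\ne j}P_{ij}^4=o(K)$. Then, for every $\epsilon>0$,*
$$\Pr(|\hat V_{\rm cf}/V-1|>\epsilon)=O(K^{1-p/3}).$$
*If also $N_n\ge\eta K$ for a constant $\eta>0$, then $1-\Pi(\hat V_{\rm cf})=O(K^{1-p/3})$.*

The event in (2) is a failure to reject under any treatment of negative estimates. The bound (1) shows that a single large weight can reverse the ranking of the two tests.

**Corollary 2.** *Suppose $\rho_n\ge K^{-1/6}$, $\max_i|\Delta_i|\le C_0$ and $N_n\ge\eta K$ for a constant $\eta>0$. Under $t_\nu$ errors with $\nu>3$,*
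$$1-\Pi(\hat V)\le K^{1-\nu+o(1)},\qquad 1-\Pi(\hat V_{\rm cf})\ge cK^{-\nu/2}.$$
*Consequently,*
$$\frac{\Pr(\text{only the cross-fit test rejects})}{\Pr(\text{only the plug-in test rejects})}\to0.$$

**Remark 4.** This does not contradict Corollary 1 of SMO, by which the cross-fit statistic is the larger one outside an event of vanishing probability. That exceptional event is more likely than the event on which the larger statistic changes the decision. Combining our two corollaries gives a dichotomy. If $\rho_n\to0$, a locally consistent cross-fit estimator gains nothing at first order against any alternative. If $\rho_n$ stays away from zero, then under $t_\nu$ errors with $\nu>3$ it loses a polynomial factor in type II error against every bounded, non-degenerate alternative. ■

## 3. Applications

This section specializes the results to the one-way layout. This design arises in tests of many group means, and in specification tests of a fully specified regression function with a partition basis. Since $\sum_{i\ne j}P_{ij}^4\le K/m^2$, the non-concentration condition of SMO holds whenever $m\to\infty$.

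### 3.1. Type II errors against a fixed alternative

Corollary 2 uses a single large weight. In grouped designs every observation contributes to (1), and the reversal extends to large groups.

**Proposition 1.** *In the one-way layout, let $\Delta_i=\theta$ for all $i$, where $\theta\ne0$ is fixed. Under $t_\nu$ errors with $\nu>3$, every variance estimator has type II error at least $cn^{1-\nu}$, and*
$$1-\Pi(\hat V)=n^{1-\nu+o(1)},\qquad 1-\Pi(\hat V_{\rm cf})\ge cn^{1-\nu}\min\{K,(nK)^{1/3}\}^{\nu}.$$
*If $K\ge n^{1/2}$, then also*
$$\Pr\big(\hat V_{\rm cf}>0,\ Q_n\le z\hat V_{\rm cf}^{1/2}\big)\ge cn^{1-\nu}(K^2/n)^{\nu/3}.$$

Take $\nu>6$ and $K$ of order $n^\kappa$ with $0<\kappa<1$. The moment, leverage, boundedness, non-degeneracy and non-concentration conditions of SMO then all hold. The cross-fit test nevertheless has a type II error larger than that of the plug-in test by a power of $n$. For $\kappa>1/2$ this remains true however negative estimates are treated.

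### 3.2. The number of moments

The framework of SMO allows general auxiliary vectors, so one might hope to choose $L$ to remove the cubic terms. The requirement $LP=0$ prevents this.

**Proposition 2.** *In the one-way layout, let $\max_i|\Delta_i|\le C_0$, with $\Delta=0$ allowed. For every admissible $L$, there is an error distribution satisfying Assumption 1 under which*
$$\Pr(\hat V_{\rm cf}<0)\ge c\min\{1,\ m^{-2p}K^{1-p/3}\}.$$

With $m$ fixed and $\Delta=0$, this matches the rate in Theorem 3(ii). It also shows that consistency under the null in every design requires $p>3$. With $m\to\infty$ and $m=K^{o(1)}$, it matches the rate under alternatives up to a factor $K^{o(1)}$, and it shows that non-concentration does not rescue any $p<3$.

Below three moments, the loss from cross-fitting is of first order even for a fixed error distribution.

**Proposition 3.** *In the one-way layout with $m$ fixed, let $\Delta_i=\theta_n$ for all $i$, and let the errors be $t_\nu$ with $2<\nu<3$.*

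*(i) If $\theta_n=\theta\ne0$, then $\Pi(\hat V)\to1$ and $\Pi(\hat V_{\rm cf})\to1/2$.*

*(ii) If $N_n/K^{1/2}\to\infty$ and $N_n=o(K^{3/(2\nu)})$, then $\Pi(\hat V)\to1$ and $\Pi(\hat V_{\rm cf})\to0$.*

## Appendix A. Proofs for Section 2

We drop the subscript $n$ from $Q_n$, $N_n$ and $S_n$, and write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a random variable $X$. Three published results are used.

**(R)** *Rosenthal's inequality* (Pinelis, 1994). For $q\ge2$ and independent mean-zero random vectors $X_i$ in a Euclidean space,
$$\mathbb E\Big\|\sum_iX_i\Big\|^q\le C_q\Big\{\sum_i\mathbb E\|X_i\|^q+\Big(\sum_i\mathbb E\|X_i\|^2\Big)^{q/2}\Big\},$$
where $C_q$ depends only on $q$.

**(D)** *Decoupling* (de la Peña and Montgomery-Smith, 1995). If $e^*$ is an independent copy of $e$ and the $u_{ij}$ are vectors, then for a universal constant $C$,
$$\Pr\Big(\Big\|\sum_{i\ne j}u_{ij}e_ie_j\Big\|\ge1\Big)\le C\Pr\Big(C\Big\|\sum_{i\ne j}u_{ij}e_ie_j^*\Big\|\ge1\Big).$$

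**(J)** *Central limit theorem* (de Jong, 1987, Theorem 5.2). Let $X$ have independent standardized entries whose squares are uniformly integrable. If $B$ is symmetric with zero diagonal and $\|B\|/\|B\|_F\to0$, then $X'BX/(\sqrt2\|B\|_F)$ is asymptotically standard normal.

Since $\sum_{j\ne i}P_{ij}^2=h_i(1-h_i)$, we have $cK\le V\le CK$. Also $(1-h)\|\Delta\|^2\le N\le\|\Delta\|^2$. Let $A$ be $P$ with its diagonal set to zero, so that $\|A\|\le1$ and $(A\Delta)_i=M_{ii}\Delta_i$. With $D_v=\operatorname{diag}(v)$, put
$$Z_1=2\sum_iM_{ii}\Delta_ie_i,\quad Z_2=e'Ae,\quad Z_3=\|D_\Delta AD_e\|_F,\quad Z_4=\|D_eAD_e\|_F.$$
Then $\mathbb E[Z_1^2+Z_3^2]\le CN$ and $\mathbb E[Z_2^2+Z_4^2]\le CK$. Because $\hat V=2\|D_yAD_y\|_F^2$,
$$Q=N+Z_1+Z_2,\qquad |\hat V^{1/2}-S^{1/2}|\le\sqrt2\,(2Z_3+Z_4).\tag{3}$$

A superscript $0$ marks an estimator evaluated at $e$ in place of $y$. We have $|w(y_i)w(y_j)-w(e_i)w(e_j)|\le K^{1/8}(|\Delta_i|+|\Delta_j|)$, so the triangle inequality gives
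$$|\hat V_{\rm w}^{1/2}-(\hat V^0_{\rm w})^{1/2}|\le CK^{1/8}N^{1/2},\qquad \hat V_{\rm w}^0\le\hat V^0=2Z_4^2.\tag{4}$$
Finally, $Q>0$ implies $\hat V\ge\hat V_{\rm w}>0$.

### A.1. Proof of Lemma 1

For $\Delta\ne0$, put $x_i=M_{ii}\Delta_i^2/N$ and $W_{ij}=P_{ij}^2/(M_{ii}M_{jj})$. Then $\sum_ix_i=1$ and
$$F:=\sum_{i\ne j}W_{ij}x_ix_j=\frac1{2\tau_n^2}.$$
Let $\mu=h/(1-h)$ and $q=\sum_ix_i^2$. Since $P_{ij}^2\le h_ih_j$, we have $W_{ij}\le\mu^2$, and so $F\le\mu^2(1-q)$. Since $\sum_{j\ne i}W_{ij}\le h_i/(1-h)\le\mu$ and $2x_ix_j\le x_i^2+x_j^2$, we also have $F\le\mu q$. Adding $\mu$ times the second bound to the first eliminates $q$:
$$F\le\frac{\mu^2}{1+\mu}=\frac{h^2}{1-h}.$$
This is $\tau_n\ge\tau(h)$. In the one-way layout, the indicator of a group has $N=m-1$ and $S=2(m-1)/m$, which gives equality.

The second lower bound follows from $S\le2\rho_n^2\|\Delta\|^4$. For the upper bound, take $i\ne j$ with $|P_{ij}|=\rho_n$, and let $\Delta$ be the $i$th column of $P$. Then $N\le h_i$ and $S\ge4P_{ij}^2\Delta_i^2\Delta_j^2=4\rho_n^4h_i^2$. ∎

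### A.2. Proof of Theorem 1

*Step 1. The null hypothesis.* We have $\mathbb E[\hat V^0]=V$ and
$$0\le\mathbb E[\hat V^0-\hat V^0_{\rm w}]\le CK\max_i\mathbb E\big[e_i^21\{|e_i|>K^{1/8}\}\big]=o(K).$$
Since $\mathbb E[w(e_i)^4]\le CK^{1/4}$, the Efron–Stein inequality gives
$$\operatorname{Var}(\hat V_{\rm w}^0)\le C\sum_i\mathbb E[w(e_i)^4]\ \mathbb E\Big(\sum_{j\ne i}P_{ij}^2w(e_j)^2\Big)^2\le CK^{1/2}\sum_ih_i^2\le CK^{3/2}.$$
Hence $\hat V^0_{\rm w}/V$ and $\hat V^0/V$ tend to one in probability. Applying (J) with $B=D_\sigma AD_\sigma$ shows that $Z_2/V^{1/2}$ is asymptotically standard normal.

*Step 2. Local alternatives.* Suppose $N/V^{1/2}\to\delta<\infty$ and $\tau_n\to\tau\in(0,\infty]$. By (3), $Q/V^{1/2}$ is asymptotically normal with mean $\delta$ and variance one. Moreover, $S/V\to\delta^2/\tau^2$.

The matrix $D_yAD_y$ differs from $D_\Delta AD_\Delta+D_eAD_e$ by at most $2Z_3=o_p(K^{1/2})$ in Frobenius norm. The inner product of the last two matrices is $\sum_{i\ne j}P_{ij}^2\Delta_i\Delta_je_ie_j$, whose second moment is at most $CS=O(K)$. Thus $\hat V=S+V+o_p(K)$, and
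$$\Pi(\hat V)\to\Phi\big(\delta-z\sqrt{1+\delta^2/\tau^2}\big),\qquad \Pi(\tilde V)\to\Phi(\delta-z).\tag{5}$$

*Step 3. Distant alternatives.* If $N/K^{1/2}\to\infty$, then (3) gives
$$Q-z\hat V^{1/2}=N\{1-z/\tau_n+o_p(1)\}.$$
Hence $\Pi(\hat V)\to1$ if $\liminf_n\tau_n>z$.

*Step 4. The supremum.* Fix $\delta>0$, and scale a minimizer of $\tau_n$ so that $N=\delta V^{1/2}$. Using (5) and then taking the supremum over $\delta$ gives
$$\liminf_n\Gamma_n(\tilde V)\ge G(\tau^*).\tag{6}$$
This holds also when $\tau^*=z$.

The reverse inequality is trivial if $\tau^*<z$, since then $G(\tau^*)=1$. If $\tau^*>z$, take any sequence of drifts. Every subsequence has a further subsequence along which $N/V^{1/2}\to\delta\in[0,\infty]$ and $\tau_n\to\tau\ge\tau^*$. If $\delta<\infty$, the limiting gain is at most $G(\tau)\le G(\tau^*)$ by (5). If $\delta=\infty$, its upper limit is at most zero by Step 3. This proves (i).

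*Step 5. The two estimators.* If $N=O(K^{1/2})$, then (4) and Step 1 give $\hat V_{\rm w}/V\overset p\to1$. If $N/K^{1/2}\to\infty$, they give $\hat V_{\rm w}^{1/2}=o_p(N)$, so $\Pi(\hat V_{\rm w})\to1$. The uniform statement follows by passing to subsequences.

For the cross-fit estimator, put $r=Me=My$. Then
$$\hat V_{\rm cf}-\hat V^0_{\rm cf}=\sum_{i\ne j}c_{ij}(\Delta_i\Delta_j+2\Delta_ie_j)r_ir_j.$$
By (R), $\|r_i\|_3\le C$. The expected absolute value of the difference is therefore at most
$$C\sum_ih_i(\Delta_i^2+|\Delta_i|)\le C\{N+(KN)^{1/2}\},$$
which is $o(K)$ under local alternatives. Finally, $\hat V_{\rm cf}^0/V\overset p\to1$ by Theorem 3(ii) with exponent $\min\{p,6\}$. The proof of that result does not use the present theorem. ∎

### A.3. Proof of Corollary 1

By Lemma 1, $\rho_n\to0$ if and only if $\tau_n^*\to\infty$. In that case Theorem 1 gives $\Gamma_n(\tilde V)\to0$. Otherwise $\tau_n^*$ has a finite limit along a subsequence, and the bound (6) is positive there. This proves (i).

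Part (ii) follows from Lemma 1, Theorem 1 applied along subsequences, and Step 3 above.

For (iii), a bounded drift has $S\le CN$, so $\tau_n^2\ge cN$. Along a convergent subsequence, either $\delta=0$ or $\tau=\infty$. By Steps 2 and 3, the upper limit of the gain is at most zero. The gain at $\Delta=0$ tends to zero, which completes the proof. ∎

### A.4. Two auxiliary lemmas

**Lemma 2.** *Let $J\ge p/2$, let $u_i$ and $u_{ij}$ be vectors in a Euclidean space, and put $v_i=\sum_{j\ne i}(\|u_{ij}\|^2+\|u_{ji}\|^2)$. Then, with $C$ depending also on $J$,*
$$\Pr\Big(\Big\|\sum_iu_ie_i\Big\|\ge1\Big)\le C\sum_i\|u_i\|^p+C\Big(\sum_i\|u_i\|^2\Big)^J,$$
$$\Pr\Big(\Big\|\sum_{i\ne j}u_{ij}e_ie_j\Big\|\ge1\Big)\le C\sum_iv_i^{p/2}+C\Big(\sum_iv_i\Big)^J.$$

*Proof.* Let $\psi(x)=\min\{1,x^{2J}\}$ and $a^2=\sum_i\|u_i\|^2$. The first claim follows from
$$\mathbb E\,\psi\Big(\Big\|\sum_iu_ie_i\Big\|\Big)\le C\sum_i\|u_i\|^p+C\psi(a).\tag{7}$$
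This is trivial for $a\ge1$. For $a<1$, put $X_i=u_ie_i1\{\|u_ie_i\|\le1\}$. The probability that some $X_i$ differs from $u_ie_i$ is at most $C_0\sum_i\|u_i\|^p$. Since the errors have mean zero, $\|\sum_i\mathbb E[X_i]\|\le Ca^2\le Ca$. Also $\mathbb E\|X_i\|^{2J}\le C_0\|u_i\|^p$. Applying (R) with $q=2J$ to the centered $X_i$ proves (7).

For the second claim, put $u_{ii}=0$ and $U_i=\sum_ju_{ij}e_j^*$. By (D), and by (7) applied conditionally on $e^*$, the probability is at most
$$C\,\mathbb E\,\psi\Big(\Big\|\sum_iU_ie_i\Big\|\Big)\le C\sum_i\mathbb E\|U_i\|^p+C\,\mathbb E\,\psi\big(\|(U_1,\dots,U_n)\|\big).$$
By (R), $\mathbb E\|U_i\|^p\le Cv_i^{p/2}$. The stacked vector $(U_1,\dots,U_n)$ equals $\sum_j(u_{1j},\dots,u_{nj})e_j^*$, and its $j$th coefficient has squared norm at most $v_j$. A second use of (7) completes the proof. ∎

Call independent mean-zero variables *$C_2$-regular* if their variances are at least $1/C_2$ and their third absolute moments are at most $C_2$. By (R), an affine function $X$ of such variables satisfies $\|X\|_3\le C\|X\|_2$. Hölder's inequality gives $\frac34\|X\|_2^2\le\|X\|_3^2\Pr(|X|\ge\|X\|_2/2)^{1/3}$. Hence
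$$\Pr(|X|\ge\|X\|_2/2)\ge c,\tag{8}$$
where $c$ depends only on $C_2$.

**Lemma 3.** *Let $\mathcal B\subset\mathbb R^n$ be measurable, and let $a_i\in(0,\infty]$ satisfy $\min_ia_i\to\infty$. Suppose that for every $C_2$ there are constants $C_1\ge1$ and $c_1>0$ with the following property. For each $i$ with $a_i<\infty$, if $(e_j)_{j\ne i}$ are $C_2$-regular, then with probability at least $c_1$ they are such that, for every $x\ge C_1a_i$, one of the values $e_i=\pm x$ places $e$ in $\mathcal B$.*

*Then some error distribution satisfying Assumption 1 has*
$$\Pr(e\in\mathcal B)\ge c\min\Big\{1,\sum_ia_i^{-p}\Big\}.$$
*The same bound, with $\nu$ in place of $p$, holds under $t_\nu$ errors with $\nu>3$.*

*Proof.* For the first claim, take $C_2=1$ and $\pi_i=(C_1a_i)^{-p}$. For the second, choose $C_2$ so that a $t_\nu$ variable conditioned on $|t_\nu|<u$ is $C_2$-regular for every $u\in[1,\infty]$, and take $\pi_i=\Pr(|t_\nu|\ge C_1a_i)\ge ca_i^{-\nu}$.

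For large $n$ every $\pi_i\le1/2$. There is therefore an index set $I$ with
$$\min\Big\{\frac12,\sum_i\pi_i\Big\}\le\sum_{i\in I}\pi_i\le1.$$
For the first claim, let $e_i$ be symmetric, with $|e_i|=C_1a_i$ with probability $\pi_i1\{i\in I\}$ and $|e_i|=1$ otherwise. Then $\sigma_i^2\ge1$ and $\mathbb E|e_i|^p\le2$, so Assumption 1 holds.

In both cases, for $i\in I$, let $\mathcal E_i$ be the event that $i$ is the only index $j\in I$ with $|e_j|\ge C_1a_j$. These events are disjoint. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $\Pr(\mathcal E_i)\ge\pi_i/4$. Given $\mathcal E_i$, the errors remain independent, $e_i$ is symmetric, and the others are $C_2$-regular. Thus $\Pr(e\in\mathcal B\mid\mathcal E_i)\ge c_1/2$, and summing over $I$ proves the lemma. ∎

### A.5. Proof of Theorem 2

*Step 1. The lower bound.* No test of the form considered rejects when $Q\le0$. Fix $i$ and write
$$Q=Q_0+2\xi e_i,\qquad \xi=M_{ii}\Delta_i+\sum_{j\ne i}P_{ij}e_j,\tag{9}$$
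where $Q_0$ does not involve $e_i$. Suppose the other errors are $C_2$-regular, and put $\gamma_i^2=\Delta_i^2+h_i$. Then $c\gamma_i\le\|\xi\|_2\le C\gamma_i$ and
$$\mathbb E|Q_0|\le N+CN^{1/2}+CK^{1/2}\le CN.$$
By (8) and Markov's inequality with a large constant, the event $\{|\xi|\ge c\gamma_i,\ |Q_0|\le CN\}$ has probability bounded away from zero. On this event, if $C_1$ is large and $|e_i|\ge C_1N/\gamma_i$, one sign of $e_i$ makes $Q$ negative.

Lemma 3 therefore applies with $a_i=N/\gamma_i$. Indeed,
$$\sum_ia_i^{-p}=\beta_n(p)\le C\{(N+K)/N^2\}^{p/2}\to0,$$
which also shows that $\min_ia_i\to\infty$. The same holds with $\nu$ in place of $p$. This proves (i).

*Step 2. The upper bound.* Fix $\epsilon>0$ and apply Lemma 2 to each $Z_k/(\epsilon N)$.

The variable $Z_1$ is linear, with coefficients bounded by $2|\Delta_i|$. The variable $Z_3$ is the norm of a matrix-valued linear form with $\|u_j\|^2=\sum_{i\ne j}P_{ij}^2\Delta_i^2$. Hence $\sum_j\|u_j\|^2\le\|\Delta\|^2$ and, by Jensen's inequality, $\sum_j\|u_j\|^p\le\sum_i|\Delta_i|^p$. The variables $|Z_2|$ and $Z_4$ are norms of quadratic forms with $\|u_{ij}\|=|P_{ij}|$, so $v_i\le2h_i$. For every $J\ge p/2$ and $N>0$, it follows that
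$$\Pr\big(\max_k|Z_k|\ge\epsilon N\big)\le C\beta_n(p)+C\Big(\frac{N+K}{N^2}\Big)^J.\tag{10}$$

Outside this event, (3) gives $Q\ge(1-2\epsilon)N$ and $\hat V^{1/2}\le(1/\tau_n+5\epsilon)N$. If $\tau_n\ge(1+\eta)z$ and $\epsilon$ is small, the plug-in test rejects. Since $N\ge K^{1/2}$, (4) gives $\hat V_{\rm w}^{1/2}\le2\epsilon N+CN^{3/4}$. For large $n$, the winsorized test therefore rejects whatever the value of $\tau_n$.

It remains to absorb the last term of (10). The ratio $(N+K)/N^2$ is at most $2n/N$ and at most $2n^{-\eta}$. With $J=p/2+p/\eta$, its $J$th power is at most $C(nN)^{-p/2}$. On the other hand,
$$\beta_n(p)\ge N^{-p}n^{1-p/2}\|\Delta\|^p\ge(nN)^{-p/2}.$$
This proves (ii). ∎

### A.6. Proof of Theorem 3

*Step 1. The cubic expansion.* Admissibility gives $P_{jk}^2\le c_{jk}\le CP_{jk}^2$. Hence $\sum_{k\ne j}c_{jk}\le Ch_j$, $b_i\le C$ and $\lambda_i\le2$. Fix $i$, put $x=e_i$, and write $\ell_j'y=\ell_j'e=\bar r_j+L_{ji}x$, where $\bar r_j$ does not involve $e_i$. Then
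$$\begin{aligned}\hat V_{\rm cf}={}&2(\Delta_i+x)(\bar r_i+L_{ii}x)\sum_{j\ne i}c_{ij}y_j(\bar r_j+L_{ji}x)\\&+\sum_{j\ne k;\ j,k\ne i}c_{jk}y_jy_k(\bar r_j+L_{ji}x)(\bar r_k+L_{ki}x)\\=:{}&F_{0i}+F_{1i}x+F_{2i}x^2+F_{3i}x^3,\end{aligned}\tag{11}$$
with $F_{3i}=2L_{ii}\sum_{j\ne i}c_{ij}L_{ji}y_j$.

Suppose the other errors are $C_2$-regular. By (R), $\|\bar r_j\|_3\le C$, and by independence $\|y_jy_k\|_3\le C$ for distinct $j,k\ne i$. By Hölder's inequality, each coefficient from the first line of (11) has expected absolute value at most $Ch_i$. For the coefficients of $1$, $x$ and $x^2$ from the second line, the corresponding bounds are $CK$, $C\sum_jh_j|L_{ji}|$ and $C\sum_jh_jL_{ji}^2$. Using the Cauchy–Schwarz inequality for the middle one,
$$\mathbb E|F_{0i}|\le CK,\quad \mathbb E|F_{1i}|\le C(K\lambda_i)^{1/2},\quad \mathbb E|F_{2i}|\le C\lambda_i,\quad \|F_{3i}\|_2\ge cb_i.\tag{12}$$

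*Step 2. The lower bounds.* By (8), (12) and Markov's inequality, with probability bounded away from zero,
$$|F_{3i}|\ge cb_i\quad\text{and}\quad|F_{0i}+F_{1i}x+F_{2i}x^2|\le C(K+\lambda_ix^2)\ \text{ for all }x.$$
If $|x|\ge C_1s_i$ with $C_1\ge1$, then $b_i|x|^3\ge C_1(K+\lambda_ix^2)/2$. For large $C_1$ the cubic term dominates, and one sign of $x$ makes $\hat V_{\rm cf}$ negative. Since $s_i\ge cK^{1/3}\to\infty$, Lemma 3 with $a_i=s_i$ gives (1).

Now let $N\ge K^{1/2}$. By (9) and Markov's inequality, we may also require $Q^2\le C(N^2+x^2)$ for all $x$. We have $K+\lambda_ix^2\le2(N^2+x^2)$. If $|x|\ge C_1\bar s_i$, then $b_i|x|^3\ge C_1(N^2+x^2)/2$. For large $C_1$, the sign of $x$ that makes the cubic term positive gives $z^2\hat V_{\rm cf}>Q^2$. Lemma 3 with $a_i=\bar s_i$ gives (2), which completes (i).

*Step 3. Truncation.* From now on $L=M$, so that $\lambda_i\le3h_i$. Observations with $h_i=0$ do not enter $\hat V_{\rm cf}$ and may be ignored. Let $t_i=(K/h_i)^{1/3}$ and $\omega_i=\mathbb E[e_i1\{|e_i|>t_i\}]$. Let $\chi_i$ be Bernoulli variables, independent of each other and of $e$, with means $|\omega_i|/t_i\le C_0t_i^{-p}$. Put
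$$\tilde e_i=e_i1\{|e_i|\le t_i\}+\operatorname{sgn}(\omega_i)\,t_i\chi_i.$$
These variables have mean zero and satisfy $|\tilde e_i|\le2t_i$, $\mathbb E|\tilde e_i|^p\le C$ and $\max_i\|\tilde e_i-e_i\|_2\to0$. Moreover,
$$\Pr(\tilde e\ne e)\le C\sum_i(h_i/K)^{p/3}\le CK^{1-p/3}.$$
Replacing $e$ by $\tilde e$ changes $V$ by $o(K)$. We may therefore assume that $\mathbb E[e_i^6]\le Ct_i^{6-p}$. The Cauchy–Schwarz inequality then gives $\mathbb E[e_i^4]\le Ct_i^{(6-p)/2}$.

*Step 4. The variance.* Regard $\hat V_{\rm cf}=f(e)$ as a polynomial in the errors. Expand it as
$$f(x)=\sum_\alpha f_\alpha\prod_iH_{i,\alpha_i}(x_i),$$
where $H_{i,0},\dots,H_{i,3}$ are the Hermite polynomials $1$, $x$, $x^2-\sigma_i^2$ and $x^3-3\sigma_i^2x$. Here $\alpha_i\le3$ and $\sum_i\alpha_i\le4$.

To bound the coefficients, evaluate $f$ at a vector $g$ of independent centered Gaussian variables with variances $\sigma_i^2$. At this point let $y=\Delta+g$, $r=Mg$ and $d_j=\sum_{k\ne j}c_{jk}y_kr_k$. Then $\nabla f(g)=2D_rd+2MD_yd$ and $\|d_j\|_4\le Ch_j$. Orthogonality and the identity $H_{i,k}'=kH_{i,k-1}$ give
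$$\sum_{\alpha\ne0}f_\alpha^2\le C\,\mathbb E\|\nabla f(g)\|^2\le CK,\qquad \sum_{\alpha:\,\alpha_i\ge2}f_\alpha^2\le C\,\mathbb E\{\partial_i^2f(g)\}^2\le Ch_i^2.\tag{13}$$
The last bound uses $\partial_i^2f(g)=2F_{2i}+6F_{3i}g_i$ and the termwise estimates of Step 1, which hold in $L^2$ for Gaussian errors.

Return to the actual errors, and let $\mu_{3i}=\mathbb E[e_i^3]$, which is bounded. Among the nonconstant Hermite polynomials, only $H_{i,3}$ can have a nonzero mean, namely $\mu_{3i}$. Each term contains at most one such factor. Centering these factors therefore splits off exactly $\sum_i\mu_{3i}F_{3i}$. This is linear in $y$, with $j$th coefficient at most $Ch_j$ in absolute value, so its variance is at most $CK$.

In what remains, terms whose indices $\alpha$ have different supports are uncorrelated, and each support carries a bounded number of terms. The second moment of a product of centered factors is at most $C$ if every $\alpha_i\le1$. Otherwise, by Step 3, it is at most $C\max_{i:\,\alpha_i\ge2}t_i^{6-p}$. Hence (13) gives
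$$\operatorname{Var}(\hat V_{\rm cf})\le CK+C\sum_ih_i^2t_i^{6-p}=CK+CK^2\sum_i(h_i/K)^{p/3}\le CK^{3-p/3}.$$

*Step 5. The bias.* Let $\Sigma=\operatorname{diag}(\sigma_i^2)$. Lemma 2 of SMO, which requires only third moments, gives in the present model
$$\mathbb E[\hat V_{\rm cf}]-V=\sum_{i\ne j}c_{ij}\big\{\Delta_i\Delta_j(M\Sigma M)_{ij}+2\Delta_iM_{ij}M_{jj}\mu_{3j}\big\}.$$
This vanishes when $\Delta=0$. The matrices $M-I$ and $M\Sigma M-\Sigma$ have bounded norm and rank at most $2K$, so their Frobenius norms are $O(K^{1/2})$. By the Cauchy–Schwarz inequality, the absolute bias is at most $C(K\sum_{i\ne j}P_{ij}^4)^{1/2}$. It is thus $o(K)$ under either hypothesis of (ii), and Chebyshev's inequality proves the first claim.

If $N\ge\eta K$, then for large $n$ the test rejects whenever $|\hat V_{\rm cf}/V-1|\le1/2$ and $Q\ge N/2$. The second event fails with probability at most $C(N+K)/N^2\le C/K$. This proves the second claim. ∎

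### A.7. Proof of Corollary 2

Take $i\ne j$ with $|P_{ij}|=\rho_n$. Then
$$b_i\ge(1-h)c_{ij}|P_{ij}|\ge c\rho_n^3\ge cK^{-1/2},$$
so $s_i\le CK^{1/2}$. The bound for the cross-fit test follows from (1).

The drift is bounded and $N\ge\eta K$, so $\tau_n\to\infty$ and $\beta_n(p)\le C(N+K)N^{-p}\le CK^{1-p}$. By (10) with $J=p$ and the argument following it, $1-\Pi(\hat V)\le CK^{1-p}$ for every $p\in(2,\nu)$. This is the bound for the plug-in test.

The numerator of the ratio is therefore at most $K^{1-\nu+o(1)}$, and the denominator is at least $cK^{-\nu/2}-K^{1-\nu+o(1)}$. Since $\nu>2$, the ratio tends to zero. ∎

## Appendix B. Proofs for Section 3

We may take $h=1/2$ in every one-way layout, so the constants of Section 2 do not depend on $m$.

### B.1. Proof of Proposition 1

Here $N=(1-1/m)n\theta^2$ is of order $n$, $\tau_n^2=Km(m-1)/2\to\infty$, and $\beta_n(p)$ is of order $n^{1-p}$. Theorem 2(i) gives the lower bound for all estimators. Theorem 2(ii), applied for every $p\in(2,\nu)$, gives the matching exponent for the plug-in test.

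Within a group, $c_{ij}=2/\{(m-1)^2+1\}$ and $M_{ji}=-1/m$. Hence $b_i$ is of order $m^{-2}$ and $\lambda_i$ is of order $1/m$. It follows that $s_i$ is of order
$$\max\{(Km^2)^{1/3},m\}=\frac n{\min\{(nK)^{1/3},K\}}.$$
If $m\le n^{1/2}$, then $\bar s_i$ is of order $(nm)^{2/3}=n(K^2/n)^{-1/3}$. Both thresholds are at least $cn^{1/3}$, so for $\nu>3$ the sums in (1) and (2) tend to zero. Substituting into those bounds completes the proof. ∎

### B.2. Proof of Proposition 2

Since $\|L\|\le1$, we have $\sum_j|L_{ij}L_{ji}|\le1$. For each $i$, some $j\ne i$ therefore has $|L_{ij}L_{ji}|\le1/(n-1)$. Admissibility then gives $|L_{ii}|\ge c_L/2$ for all $i$ and all large $n$.

Because $LP=0$, every row of $L$ sums to zero over every group. Fix a group and a member $j$. Some other member $i$ must have $|L_{ji}|\ge|L_{jj}|/m$. For this $i$,
$$b_i\ge|L_{ii}|\,c_{ij}\,|L_{ji}|\ge cm^{-3},\qquad\lambda_i\le2/m,$$
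so $s_i\le Cm^2K^{1/3}$. Each of the $K$ groups supplies one such index, and (1) gives the result. ∎

### B.3. Proof of Proposition 3

In both cases $N/K^{1/2}\to\infty$ and $\tau_n\to\infty$. Hence $\Pi(\hat V)\to1$ by Step 3 of Section A.2. In case (ii), $\theta_n\to0$.

By (11), $\hat V_{\rm cf}=-\kappa_m\sum_{g=1}^KU_g(\theta_n)+R_n$, where $\kappa_m>0$ depends only on $m$ and
$$U_g(\theta)=\sum_{i\in g}X_i,\qquad X_i=e_i^3\sum_{j\in g\setminus\{i\}}(\theta+e_j).$$
The remainder $R_n$ is a sum of $K$ polynomials with bounded coefficients, each in the errors of one group and of degree at most two in each error. Thus $R_n=O_p(K)$.

Fix $\theta\in\mathbb R$. Breiman's (1965) lemma states that multiplying a nonnegative variable whose tail is regularly varying of index $-\alpha$ by an independent $Y\ge0$, with a finite moment of order above $\alpha$, multiplies the tail asymptotically by $\mathbb E[Y^\alpha]$. Since $X_i$ is symmetric, it gives $\Pr(\pm X_i>t)\sim at^{-\nu/3}$ for some $a>0$.

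For $i\ne j$, the product $X_iX_j$ has degree at most four in each error, so $\mathbb E|X_iX_j|^{\nu/5}<\infty$. Therefore
$$\Pr(|X_i|>t,\ |X_j|>t)=O(t^{-2\nu/5})=o(t^{-\nu/3}).$$
Simultaneous large summands are thus negligible, and $\Pr(\pm U_g(\theta)>t)\sim mat^{-\nu/3}$.

A sum of $K$ i.i.d. variables with balanced power tails of index $\alpha<1$, divided by $K^{1/\alpha}$, converges to a non-degenerate symmetric stable law (Feller, 1971, Section XVII.5). This applies to $K^{-3/\nu}\sum_gU_g(\theta)$. If $\theta_n\to0$, then
$$\sum_g\{U_g(\theta_n)-U_g(0)\}=(m-1)\theta_n\sum_ie_i^3=o_p(K^{3/\nu}).$$
In both cases, $K^{-3/\nu}\hat V_{\rm cf}$ therefore has a continuous symmetric limit distribution, while $Q/N\overset p\to1$.

In case (i), $N$ is of order $K$, so $|\hat V_{\rm cf}|^{1/2}=o_p(N)$. Hence $\Pi(\hat V_{\rm cf})=\Pr(\hat V_{\rm cf}>0)+o(1)\to1/2$. In case (ii), $|\hat V_{\rm cf}|^{1/2}/N\overset p\to\infty$, so $\Pi(\hat V_{\rm cf})\to0$. ∎
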